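# What Adversarial Drift Certifies: Sharp Generalization Bounds for Curriculum Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training produces a new distribution of adversarial examples in every iteration. The Wasserstein distance $\Delta_t$ between consecutive distributions, which we call the drift, has been used to explain curriculum adversarial training. However, existing bounds use it only to compare iterations with each other, and leave the generalization gap to a complexity term. We ask whether the drift itself controls this gap. For full-batch training of smooth convex models and wide two-layer networks, we show that it does. With step size $\eta$ and a fixed radius, the non-smoothness penalty $\eta\sqrt T$ of stability theory can be replaced by the observable quantity $\eta(\sum_t\Delta_t^2)^{1/2}$. At drift level $\Delta$, the worst-case penalty has order $\eta\sqrt T\Delta$ for curricula with at most $\sqrt T$ stages. A linear ramp costs an additional $\min\{\eta T\Delta,\sqrt\eta\}$. We prove matching lower bounds for both rates. Finally, we show that $l_2$ attacks drift slowly when the inputs have a smooth density and the input gradient does not vanish. In this case, convex adversarial training on $n$ samples reaches excess adversarial error $\tilde{\mathcal O}(n^{-1/2})$ in $\mathcal O(n)$ iterations, whereas the worst-case theory requires order $n^2$.

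## 1 Introduction

Small perturbations of an input can change the prediction of an accurate neural network (Szegedy et al. 2014). The standard defense is adversarial training (Madry et al. 2018), which alternates between attacking the current model and updating it on the attacked examples. Its main statistical weakness is a large gap between the adversarial errors on training and test data (Rice, Wong, and Kolter 2020). Curriculum methods, which begin with weak attacks and strengthen them over time, often give better models (Cai, Liu, and Song 2018; Zhang et al. 2020).

Shi and Liu (2024) study curricula through the adversarial distributions $\hat P_0,\dots,\hat P_T$ generated during training. Writing $\Delta_t$ for the Wasserstein distance between $\hat P_{t-1}$ and $\hat P_t$, they bound the final adversarial error by three terms: the average training objective, the weighted drift $J=\frac1T\sum_t t\Delta_t$, and a complexity of the hypothesis class. The drift accounts for the change of objective between iterations. The passage from the sample to the population is paid for by the complexity term. This leaves a basic question open:

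*If the adversarial distribution is observed to move slowly, must the trained model generalize, however many parameters it has? If so, which function of the drift measures the gap?*

In this paper, we answer the question for full-batch training with an exact attacker. We first prove a generalization bound that depends on the drift of the single run at hand and contains no complexity term. For a fixed radius, the relevant quantity is the *energy* $\sum_t\Delta_t^2$ of the path of adversarial distributions. We then bound this energy in advance for $l_2$ attacks on data with a density, which removes the non-smoothness penalty at the usual step size $\eta\asymp T^{-1/2}$. Lastly, we give matching lower bounds, which reveal a difference between curricula. When $T=n$, $\eta=n^{-1/2}$, and the drift has order $n^{-1/2}$, raising the radius in at most $\sqrt n$ stages guarantees a gap of $\tilde{\mathcal O}(n^{-1/2})$. Raising it in every iteration allows a gap of $\Omega(n^{-1/4})$.

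## 2 Related Work

**Drift of Adversarial Distributions.** The drift and its connection to curricula are due to Shi and Liu (2024). Zhang et al. (2026) extend their inequality to weighted averages of the objectives, and use it to motivate a linearly increasing radius. Neither work bounds the generalization gap by the drift.

**Stability of Adversarial Training.** Gradient methods on smooth convex losses have generalization gap $\mathcal O(\eta T/n)$ (Hardt, Recht, and Singer 2016). The adversarial loss is smooth when the inner problem is strongly concave (Sinha, Namkoong, and Duchi 2018; Farnia and Ozdaglar 2021), but not in general. Without smoothness, the best general bound is $\mathcal O(\eta\sqrt T+\eta T/n)$ (Bassily et al. 2020). Its first term is necessary in the worst case (Amir, Koren, and Livni 2021; see also Burla and Livni 2026).

Xing, Song, and Cheng (2021) apply this bound to adversarial training, and Xiao et al. (2022) obtain a penalty proportional to $\delta\eta T$ at radius $\delta$. Later work incorporates the data distribution and initialization (Wang, Liu, and Gao 2024) and treats wide networks (Zhang, Wang, and Arora 2024). Xiao et al. (2024) remove the penalty by changing the algorithm, and show that the proximal point method is stable on convex losses. We leave the algorithm unchanged and use the proximal method only for comparison.

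**Related Techniques.** Viewing a subgradient step as an inexact proximal step is classical (Correa and Lemaréchal 1993). Our telescoping argument follows the spirit of the a posteriori estimates of Nochetto, Savaré, and Verdi (2000) for implicit discretizations of gradient flows. Amir, Livni, and Srebro (2022) prove generalization through a reference trajectory, with an error that includes $\eta\sqrt T$. Sums of squared gradient differences also appear in regret bounds (Chiang et al. 2012). Our lower bounds borrow orthogonal steps from Bassily et al. (2020), and the idea of recording the sample in the iterate from Schliserman, Sherman, and Koren (2024).

## 3 Preliminaries

### 3.1 Learning Framework

The learner receives $n\ge2$ i.i.d. examples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$ from a distribution $P$. The parameter $w$ ranges over a closed convex subset $\mathcal W$ of a Euclidean space of arbitrary dimension, and $f(w;z)$ denotes its loss on $z$. Unmarked norms are Euclidean. On examples we use the metric $d_{\mathcal Z}(z,z')=\|x-x'\|_p+|y-y'|$.

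Fix a test radius $\delta$. An example $(x',y)$ is *reachable* if $\|x'-x\|_p\le\delta$ for some $(x,y)$ in the support of $P$.

**Assumption 3.1.** The loss is twice continuously differentiable in $w$. There are nonnegative constants such that, for all $w\in\mathcal W$ and all reachable $z,z'$:

1. $|f(w;z)|\le M$ and $\|\nabla_wf(w;z)\|\le G$.
2. The eigenvalues of $\nabla_w^2f(w;z)$ lie in $[-\lambda,\beta]$.
3. $\|\nabla_wf(w;z)-\nabla_wf(w;z')\|\le\kappa\, d_{\mathcal Z}(z,z')$.
4. $|f(w;z)-f(w;z')|\le L\|x-x'\|_p$ whenever $y=y'$.

The step size $\eta$ and the number of iterations $T$ satisfy $\eta\beta\le1/2$ and $\eta\lambda T\le1/8$.

This assumption is in force throughout. Convex losses have $\lambda=0$. Smooth two-layer networks of width $N$, with bounded inputs, fixed output weights $\pm N^{-1/2}$, and logistic loss, have $\lambda=\mathcal O(N^{-1/2})$. They are therefore covered when $N\gtrsim(\eta T)^2$ (cf. Richards and Kuzborskij 2021).

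### 3.2 Curriculum Adversarial Training

**Definition 3.2.** (Adversarial Error and Gap). Let $F_{\delta'}(w;x,y)=\max_{\|x'-x\|_p\le\delta'}f(w;x',y)$. We call any maximizer an *optimal attack* of radius $\delta'$, and define
$$\mathcal R(w)=\mathbb E_{z\sim P}F_\delta(w;z),\qquad \mathrm{gap}(w)=\mathcal R(w)-\frac1n\sum_{i=1}^nF_\delta(w;z_i).$$

A curriculum is a sequence $\delta_0,\dots,\delta_T\in[0,\delta]$ with $\delta_T=\delta$. The curriculum and the initialization $w_0\in\mathcal W$ are fixed before the sample is drawn. Iteration $t\in\{0,\dots,T\}$ has two steps:

1) The attacker replaces each $x_i$ by an optimal attack of radius $\delta_t$ against $w_t$, breaking ties arbitrarily. Let $\hat P_t$ be the resulting empirical distribution, and let $\psi_t(w)=\mathbb E_{z\sim\hat P_t}f(w;z)$.

2) The learner computes $g_t=\nabla\psi_t(w_t)$ and sets $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta g_t)$, where $\Pi_{\mathcal W}$ is the Euclidean projection.

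The output is $w_T$, and $w_{T+1}$ appears only in the analysis. Write $\phi_t(w)=\frac1n\sum_iF_{\delta_t}(w;z_i)$. Optimality of the attacks gives
$$\psi_t\le\phi_t\ \text{ on }\mathcal W,\qquad\psi_t(w_t)=\phi_t(w_t).\tag{1}$$

Put $\nu_t=L|\delta_t-\delta_{t-1}|$. The function $\phi_t-\phi_{t-1}$ has constant sign. Shrinking perturbations radially shows that its absolute value is at most $\nu_t$. Hence
$$\phi_t-\phi_{t-1}\ \text{ takes values in an interval of length }\nu_t.\tag{2}$$

### 3.3 Wasserstein Drift

**Definition 3.3.** (Drift). For $1\le t\le T$, the drift is
$$\Delta_t=W_1(\hat P_{t-1},\hat P_t)=\inf\mathbb E\,d_{\mathcal Z}(z,z'),$$
where the infimum is over all couplings of $z\sim\hat P_{t-1}$ and $z'\sim\hat P_t$.

The drift is at most the average distance between consecutive attacks on the same example, which is easy to record during training. Since $W_1\le W_q$ for $q\ge1$, our upper bounds also hold for the other Wasserstein distances. Integrating Assumption 3.1(3) over a coupling gives
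$$\|\nabla\psi_t(w)-\nabla\psi_{t-1}(w)\|\le\kappa\Delta_t\qquad(w\in\mathcal W).\tag{3}$$

## 4 Theoretical Analysis of the Drift

The analysis has three parts. (i) We compare one iteration of adversarial training with one iteration of a stable reference method. (ii) We sum these comparisons to bound the gap by the observed drift. (iii) We show that the drift is small for a broad class of data distributions. All proofs are in the Appendix.

### 4.1 A Bound for One Iteration

The reference is the proximal point method with the same curriculum:
$$u_0=w_0,\qquad u_t=\arg\min_{u\in\mathcal W}\Big\{\eta\phi_t(u)+\tfrac12\|u-u_{t-1}\|^2\Big\}.$$
The learner never computes this sequence. It is useful because of the following standard property.

**Proposition 4.1.** *Replacing one training example moves each $u_t$, $t\le T$, by at most $\gamma:=3\eta GT/n$.*

Let $e_t=w_t-u_t$ and $v_t=w_t-w_{t-1}$. The next proposition is our key estimate.

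**Proposition 4.2.** *For $1\le t\le T$ and any $\rho\ge\eta G+\|e_t\|$,*
$$\begin{aligned}\|e_t\|^2+2\|v_{t+1}\|^2\le{}&\|e_{t-1}\|^2+2\|v_t\|^2+4\eta^2\kappa^2\Delta_t^2\\&+4\eta\min\{\nu_t,\kappa\Delta_t\rho\}+2\eta\lambda(\rho^2+2\eta^2G^2).\end{aligned}\tag{4}$$

If the radius does not change, then $\nu_t=0$ and the drift enters only through its square. All first-order effects are absorbed by the change in $\|v_t\|^2$, which telescopes.

### 4.2 A Bound for the Whole Run

Summing Eq. (4) gives a deterministic bound on the distance to the reference.

**Proposition 4.3.** *Let $\rho_t=\eta G+\max_{s\le t}\|e_s\|$. For every $t\le T$ and every $I\subseteq[t]=\{1,\dots,t\}$,*
$$\rho_t\le4\eta G+4\eta\kappa\Big(\sum_{s\in[t]}\Delta_s^2\Big)^{1/2}+16\eta\kappa\sum_{s\in I}\Delta_s+4\Big(\eta\sum_{s\in[t]\setminus I}\nu_s\Big)^{1/2}.\tag{5}$$

Optimizing over $I$ leads to the drift functional
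$$\Psi=\eta\kappa\Big(\sum_{t=1}^T\Delta_t^2\Big)^{1/2}+\min_{I\subseteq[T]}\bigg\{\eta\kappa\sum_{t\in I}\Delta_t+\Big(\eta\sum_{t\in[T]\setminus I}\nu_t\Big)^{1/2}\bigg\}.$$
For $\alpha\in(0,1/2]$, we denote the usual stability bound for smooth convex training by
$$\mathcal E_{\rm std}=\frac{\eta TG^2}{n}\log n\log\frac1\alpha+M\sqrt{\frac{\log(1/\alpha)}n}.$$

**Theorem 4.4. (Generalization from the Observed Drift).** *There is a universal constant $C$ such that, for every curriculum, with probability at least $1-\alpha$,*
$$|\mathrm{gap}(w_T)|\le32\,G\Psi+8\eta G^2+C\,\mathcal E_{\rm std}.\tag{6}$$

**Remark 4.5.** The second part of $\Psi$ is the price of changing the radius. It vanishes for conventional adversarial training, and with $\eta=T^{-1/2}$ the functional $\Psi$ is then $\kappa$ times the root mean square drift. In general, the price is at most $\eta\kappa$ times the total drift in the iterations where the radius changes. For a nondecreasing curriculum it is also at most $\sqrt{\eta L\delta}$.

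**Comparison with Shi and Liu (2024).** For a fixed radius and constant drift $\Delta$, their term is $J=(T+1)\Delta/2$, whereas $\Psi=\eta\kappa\sqrt T\Delta$. Eq. (6) also has no complexity term. In exchange, it requires the curvature and gradient conditions of Assumption 3.1.

We note that the $n^{-1/2}$ term cannot be improved to the rate $\tilde{\mathcal O}((nT)^{-1/2})$ stated in their Theorem 4.13, because the iterations reuse one sample. For example, take $\delta=0$, uniform labels in $\{0,1\}$, squared loss, and a bias-free two-layer tanh network with all weights initialized at zero. The network never moves and $J=0$. Yet for every $T$, the gap is of order $n^{-1/2}$ with constant probability.

**Comparison with Stability Bounds.** The proof uses $\kappa\Delta_t$ only through Eq. (3), so this quantity may be replaced by $\min\{\kappa\Delta_t,2G\}$. At a fixed radius, Eq. (6) therefore recovers the full-batch penalty $\eta G^2\sqrt T$ of Bassily et al. (2020). It has smaller order whenever the root mean square of $\kappa\Delta_t$ is $o(G)$. Since $\Delta_t\le2\delta$, the term $G\Psi$ is also at most of the order $G\kappa\delta\eta T$ obtained for SGD by Xiao et al. (2022).

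### 4.3 Analysis of the Drift on Smooth Data

We next ask when the drift can be guaranteed to be small before training starts. The optimal attack on a given example can jump when the model changes slightly. However, such a jump may affect few examples at a time. The following definition captures this. It strengthens the Wasserstein sensitivity of Perdomo et al. (2020) by placing the supremum over nearby models inside the expectation.

**Definition 4.6.** (Sensitivity). Let $A_{\delta'}(w,r;z)$ be the $l_p$-diameter of the set of all optimal attacks of radius $\delta'$ on $z$ against parameters $w'\in\mathcal W$ with $\|w'-w\|\le r$. Attacks of radius $\delta'$ are *$\Gamma$-sensitive* if $\mathbb E_{z\sim P}A_{\delta'}(w,r;z)\le\Gamma r$ for all $w\in\mathcal W$ and $r>0$.

Sensitivity concerns fresh examples. It does not directly bound the drift, because training might steer the model toward ties on the training examples. We use the reference to exclude this. Being stable, $u_t$ is close to a tie for few training examples. The drift is thus small as long as $w_t$ is near $u_t$, and by Proposition 4.3 small drift keeps $w_t$ near $u_t$.

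**Theorem 4.7.** *Suppose that attacks of radius $\delta_t$ are $\Gamma_t$-sensitive, that the radius changes $K$ times, and that*
$$\eta\kappa\Big(\sum_{t=1}^T\Gamma_t^2\Big)^{1/2}\le\frac1{24}.\tag{7}$$
*Let $k=\lceil\log(T/\alpha)\rceil$ and*
$$r=8\eta G+\frac{3k\eta GT}n+\frac{48k\eta\kappa\delta\sqrt T}n+80K\eta\kappa\delta.$$
*With probability at least $1-2\alpha$, we have $\Delta_t\le6\Gamma_tr+6k\delta/n$ whenever $\delta_t=\delta_{t-1}$, and*
$$|\mathrm{gap}(w_T)|\le2Gr+C\,\mathcal E_{\rm std}.$$

The term $\eta\sqrt T$ now appears only after division by $n$. For $l_2$ attacks, the randomness of the input is enough to give sensitivity.

**Proposition 4.8.** *Let $p=2$. Suppose that, given any label, $x$ has a continuously differentiable density $\varrho$ with $\int\|\nabla\varrho\|\le\Lambda$. Suppose that for all $w,w'\in\mathcal W$, $x,x'\in\mathbb R^d$, and labels $y$,*
$$\|\nabla_xf(w;x,y)\|\le L,\qquad\|\nabla_xf(w;x,y)-\nabla_xf(w';x',y)\|\le\kappa\|w-w'\|+\beta_x\|x-x'\|.$$
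*Suppose also that $\|\nabla_xf\|\ge\mu>0$ on reachable examples. Then attacks of any radius $\delta'\le\delta$ are $\Gamma(\delta')$-sensitive, where*
$$\Gamma(\delta')=\frac{4\kappa\delta'}\mu+\frac{36\kappa\delta'^2}{\mu^2}(L\Lambda+\beta_xd).\tag{8}$$

**Remark 4.9.** The radius need not be small, and the inner problem need not be concave. For instance, take $f=x_{(1)}-\cos x_{(2)}+w\sin x_{(2)}$ with $|w|\le1$ and $\delta=2$. This loss meets the conditions of the proposition, although its adversarial loss at $x_{(2)}=0$ has a kink at $w=0$. Eq. (8) also identifies a benefit of curricula: iterations at a small radius consume less of the budget in Eq. (7).

**Corollary 4.10.** *Assume the conditions of Proposition 4.8, with $\lambda=0$ and $\mathcal W$ bounded. Choose*
$$T=\big\lceil n\max\{1,2\beta,(24\kappa\Gamma(\delta))^2\}\big\rceil,\qquad\eta=\sqrt n/T.$$
*Consider any curriculum with $K$ changes and with $\delta_t=\delta$ for $t>T/2$. With probability at least $1-3\alpha$,*
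$$\mathcal R(w_T)-\min_{w\in\mathcal W}\mathcal R(w)=\tilde{\mathcal O}(n^{-1/2}).$$
*The notation hides logarithms of $T$ and $1/\alpha$, and a constant depending only on $M$, $G$, $\kappa\delta$, $K$, and $\operatorname{diam}\mathcal W$.*

The number of iterations is linear in $n$, polynomial in $d$ and $\Lambda$, and independent of the number of parameters. For general non-smooth convex losses, gradient descent needs $\Omega(n^2)$ iterations to reach the same error (Amir, Koren, and Livni 2021).

## 5 Lower Bounds

We now show that Theorem 4.4 has the correct dependence on the step size, the number of iterations, and the size of the drift.

### 5.1 Setup

**Curricula.** We consider $0\le\delta_0\le\dots\le\delta_T=1$, with $\delta_1>0$ and $\delta_t\ge1/2$ for $t>T/2$. This includes the fixed radius, the staircases $\delta_t=\lceil Kt/T\rceil/K$, and the linear ramp $\delta_t=t/T$.

**Instances.** An instance is *normalized* if it satisfies Assumption 3.1 with $p=2$, $\lambda=\beta=0$, $\kappa=1$, $G=2$, $L=4$, and $M=10$.

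**Drift Level.** A run has *drift level* $\Delta$ if $\Delta_t\le\Delta+2(\delta_t-\delta_{t-1})$ for all $t$. The second term allows attacks to follow the boundary of the growing ball.

If the radius changes $K$ times, we may take $I$ to be either the set of changes or the empty set. For normalized instances, this gives
$$\Psi=\mathcal O\big(\eta+\eta\sqrt T\Delta+\min\{\eta K\Delta,\sqrt\eta\}\big).\tag{9}$$

### 5.2 Results and Analysis

**Theorem 5.1.** *Let $n\ge2$, $T\ge4$, and $\eta,\Delta\in(0,1]$. In each case below there is a normalized instance with the following properties. For every sample, all optimal attacks on training examples during the run are unique, the run has drift level $\Delta$, and the stated inequality holds.*

*(a) For any curriculum of Section 5.1: $\ \mathrm{gap}(w_T)\ge\frac1{40}\min\{\eta\sqrt T\Delta,\,1\}$.*

*(b) For the linear ramp with $\eta\ge1/T$: $\ \mathrm{gap}(w_T)\ge\frac1{120}\min\{\eta T\Delta,\,\sqrt\eta\}$.*

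Together with Eqs. (6) and (9), this determines the worst-case gap at drift level $\Delta$. The rates below are understood to be capped at a constant, and hold up to the additive drift-free term $\mathcal O(\eta+\mathcal E_{\rm std})$.

| Curriculum | Worst-case gap |
|---|---|
| Fixed radius, or at most $\sqrt T$ changes | $\Theta(\eta\sqrt T\Delta)$ |
| Linear ramp, $\eta\ge1/T$ | $\Theta\big(\eta\sqrt T\Delta+\min\{\eta T\Delta,\sqrt\eta\}\big)$ |

Setting $T=n$ and $\eta=\Delta=n^{-1/2}$ gives the separation stated in the introduction. Within one stage of a curriculum, the learner follows a single objective, and the first-order effects of the drift cancel. A ramp supplies a new objective in every iteration. In our construction, this lets slowly rotating optimal attacks push the parameter along an outward spiral, in directions that increase the loss only on unseen examples. The separation compares worst cases at equal drift, and does not say that a ramp is worse on every problem.

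## 6 Conclusion

We have shown that the motion of the adversarial distribution certifies the generalization of adversarial training. The certificate is the energy of the drift plus a price for changing the radius. It is sharp for fixed radii, for curricula with at most $\sqrt T$ stages, and for the linear ramp. Under the density and gradient conditions of Proposition 4.8, it removes the non-smoothness penalty for $l_2$ attacks.

Our results assume full-batch updates, exact attacks, and a curriculum fixed in advance. The lower bounds use very high-dimensional instances, and we have not determined the exact rate for staircases with between $\sqrt T$ and $T$ stages.

## Appendix A: Proofs for Sections 4.1 and 4.2

Maxima and averages preserve convexity and Lipschitz constants. Hence $F_{\delta'}(\cdot;z)$ is $G$-Lipschitz, and $\phi_t+\frac\lambda2\|\cdot\|^2$ is convex. The objective defining $u_t$ is therefore $(1-\eta\lambda)$-strongly convex. Its value at any $w\in\mathcal W$ exceeds its minimum by at least $\frac{1-\eta\lambda}2\|w-u_t\|^2$. Expanding the squares gives
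$$\eta\big(\phi_t(w)-\phi_t(u_t)\big)\ge\langle u_{t-1}-u_t,w-u_t\rangle-\tfrac{\eta\lambda}2\|w-u_t\|^2.\tag{10}$$

### A.1 Proof of Proposition 4.1

Mark the objects of the second sample with primes, and put $b_t=u_t-u_t'$. Add Eq. (10) at $w=u_t'$ to its primed version at $w=u_t$. Since $\phi_t-\phi_t'$ is $2G/n$-Lipschitz,
$$\langle b_t-b_{t-1},b_t\rangle-\eta\lambda\|b_t\|^2\le\frac{2\eta G}n\|b_t\|.$$
Thus $(1-\eta\lambda)\|b_t\|\le\|b_{t-1}\|+2\eta G/n$. The claim follows from $b_0=0$ and $(1-\eta\lambda)^T\ge7/8$. ∎

### A.2 Proof of Proposition 4.2

Write $m=\min\{\nu_t,\kappa\Delta_t\rho\}$ and $B=\eta\langle g_t-g_{t-1},v_t\rangle$. Since $\|v_t\|\le\eta G$, both $w_t$ and $u_t$ lie within distance $\rho$ of $w_{t-1}$.

*Step 1: comparing consecutive objectives.* We claim that every $u\in\mathcal W$ with $\|u-w_{t-1}\|\le\rho$ satisfies
$$\phi_t(u)-\psi_t(w_{t-1})\ge\psi_{t-1}(u)-\psi_{t-1}(w_{t-1})-m.\tag{11}$$
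By Eqs. (1) and (2), the left side is at least
$$\phi_t(u)-\phi_t(w_{t-1})\ge\phi_{t-1}(u)-\phi_{t-1}(w_{t-1})-\nu_t\ge\psi_{t-1}(u)-\psi_{t-1}(w_{t-1})-\nu_t.$$
By Eqs. (1) and (3), it is also at least
$$\psi_t(u)-\psi_t(w_{t-1})\ge\psi_{t-1}(u)-\psi_{t-1}(w_{t-1})-\kappa\Delta_t\rho.$$
These two bounds prove Eq. (11).

*Step 2: the distance to the reference.* The lower bound on the Hessian, together with Eq. (1), gives
$$\begin{aligned}\psi_{t-1}(u_t)-\psi_{t-1}(w_{t-1})&\ge\langle g_{t-1},v_t-e_t\rangle-\tfrac\lambda2\rho^2,\\ \psi_t(w_{t-1})&\ge\phi_t(w_t)-\langle g_t,v_t\rangle-\tfrac\lambda2\|v_t\|^2.\end{aligned}$$
The projection inequality $\langle w_{t-1}-\eta g_{t-1}-w_t,u_t-w_t\rangle\le0$ reads $-\eta\langle g_{t-1},e_t\rangle\ge\langle v_t,e_t\rangle$. Substituting these three facts into Eq. (11) at $u=u_t$ yields
$$\eta\big(\phi_t(u_t)-\phi_t(w_t)\big)\ge\langle v_t,e_t\rangle-B-\eta m-\tfrac{\eta\lambda}2(\rho^2+\|v_t\|^2).$$
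Add Eq. (10) at $w=w_t$, and use $\|v_t\|^2+\|e_t\|^2\le\rho^2$. We obtain $\langle e_t-e_{t-1},e_t\rangle\le B+\eta m+\eta\lambda\rho^2$, and hence
$$\|e_t\|^2-\|e_{t-1}\|^2\le2B+2\eta m+2\eta\lambda\rho^2.\tag{12}$$

*Step 3: bounding $B$.* At $u=w_t$, Eq. (11) says that the increment of $\psi_t-\psi_{t-1}$ from $w_{t-1}$ to $w_t$ is at least $-m$. By the mean value theorem, there is a point $\bar w=w_{t-1}+\theta v_t$ with $\theta\in[0,1]$ at which
$$\xi:=\nabla\psi_t(\bar w)-\nabla\psi_{t-1}(\bar w)\quad\text{satisfies}\quad\langle\xi,v_t\rangle\ge-m.$$
Also $\|\xi\|\le\kappa\Delta_t$ by Eq. (3). We can write $g_t-g_{t-1}=Hv_t+\xi$, where
$$H=\int_0^\theta\nabla^2\psi_{t-1}(w_{t-1}+sv_t)\,ds+\int_\theta^1\nabla^2\psi_t(w_{t-1}+sv_t)\,ds.$$
Every eigenvalue $h$ of the symmetric matrix $H$ lies in $[-\lambda,\beta]$, so $2\eta^2h^2\le\eta|h|\le\eta h+2\eta\lambda$. Therefore
$$2\eta^2\|Hv_t\|^2\le\eta\langle Hv_t,v_t\rangle+2\eta\lambda\|v_t\|^2\le B+\eta m+2\lambda\eta^3G^2.$$
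Since the projection is nonexpansive,
$$\|v_{t+1}\|^2\le\|v_t-\eta(g_t-g_{t-1})\|^2\le\|v_t\|^2-2B+2\eta^2\|Hv_t\|^2+2\eta^2\kappa^2\Delta_t^2.$$
The last two displays give
$$B\le\|v_t\|^2-\|v_{t+1}\|^2+2\eta^2\kappa^2\Delta_t^2+\eta m+2\lambda\eta^3G^2.$$
Inserting this into Eq. (12) proves Eq. (4). ∎

### A.3 Proof of Proposition 4.3

Set $\rho=\rho_t$ and
$$X=\eta^2\kappa^2\sum_{s\in[t]}\Delta_s^2+\eta\kappa\rho\sum_{s\in I}\Delta_s+\eta\sum_{s\in[t]\setminus I}\nu_s.$$
Sum Eq. (4) up to any index $s\le t$. Since $e_0=0$, $\|v_1\|\le\eta G$, and $\eta\lambda T\le1/8$,
$$\|e_s\|^2\le\tfrac52\eta^2G^2+4X+\tfrac14\rho^2.$$
It follows that
$$\rho^2\le2\eta^2G^2+2\max_{s\le t}\|e_s\|^2\le7\eta^2G^2+8X+\tfrac12\rho^2,$$
so $\rho^2\le14\eta^2G^2+16X$. For $a,b\ge0$, the inequality $\rho^2\le a\rho+b$ implies $\rho\le a+\sqrt b$. Subadditivity of the square root now gives Eq. (5). ∎

### A.4 Proof of Theorem 4.4

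We use the following result of Bousquet, Klochkov, and Zhivotovskiy (2020). Suppose that the loss of a learning algorithm is bounded by $M$ in absolute value. Suppose also that replacing one training example changes this loss by at most $\gamma'$ at every test point. Then, with probability at least $1-\alpha$, the absolute generalization gap is at most a universal constant times
$$\gamma'\log n\log(1/\alpha)+M\sqrt{\log(1/\alpha)/n}.$$

By Proposition 4.1, this applies to $u_T$ with the loss $F_\delta$ and $\gamma'=G\gamma$. Hence, with probability at least $1-\alpha$,
$$|\mathrm{gap}(u_T)|\le C\,\mathcal E_{\rm std}.\tag{13}$$
The function $\mathrm{gap}(\cdot)$ is $2G$-Lipschitz, and Proposition 4.3 gives $\|w_T-u_T\|\le4\eta G+16\Psi$ for every sample. Eq. (6) follows. ∎

## Appendix B: Proofs for Section 4.3

### B.1 Proof of Theorem 4.7

Note that $r$ is deterministic. Define
$$\hat A_t=\frac1n\sum_{i=1}^nA_{\delta_t}(u_{t-1},r;z_i),\qquad a_t=\Gamma_t(r+k\gamma).$$

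*Step 1: a moment bound.* Expand $\hat A_t^k$ as an average over index tuples $(i_1,\dots,i_k)$. Fix a tuple, and let $S$ be its set of distinct indices. Let $u^S$ be the value of $u_{t-1}$ after the examples indexed by $S$ are replaced by independent copies. Proposition 4.1 gives $\|u^S-u_{t-1}\|\le k\gamma$, so
$$A_{\delta_t}(u_{t-1},r;z_i)\le A_{\delta_t}(u^S,r+k\gamma;z_i)\qquad(i\in S).$$
Conditionally on $u^S$, the right sides are independent and have means at most $a_t$. Bound each repeated factor by $2\delta$. The expected product for this tuple is then at most $a_t^{|S|}(2\delta)^{k-|S|}$.

Now draw the indices of the tuple uniformly, one at a time. Given the earlier indices, each draw is a repetition with probability at most $k/n$. Hence
$$\mathbb E\hat A_t^k\le(a_t+2\delta k/n)^k.$$
By Markov's inequality and a union bound, with probability at least $1-T3^{-k}\ge1-\alpha$,
$$\hat A_t\le3\Gamma_t(r+k\gamma)+6\delta k/n\qquad\text{for all }t\in[T].\tag{14}$$

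*Step 2: induction.* On this event, we show that $\rho_t\le r$ for all $t\le T$. We have $\rho_0=\eta G\le r$. Suppose that $\rho_{t-1}\le r$, and let $s\le t$. Both $w_{s-1}$ and $w_s$ lie within distance $\rho_{s-1}\le r$ of $u_{s-1}$.

If $\delta_s=\delta_{s-1}$, coupling the two attacks on each example gives $\Delta_s\le\hat A_s$. For the at most $K$ other indices we use $\Delta_s\le2\delta$. Apply Eq. (5) with $I$ equal to the set of these other indices, so that $\nu_s=0$ outside $I$. By Eqs. (7) and (14),
$$\rho_t\le4\eta G+\frac{r+k\gamma}2+\frac{24k\eta\kappa\delta\sqrt T}n+8\eta\kappa\delta\sqrt K+32\eta\kappa\delta K\le r.$$
This completes the induction.

The drift bound follows from Eq. (14) and $k\gamma\le r$. The gap bound follows from $\|w_T-u_T\|\le r$ and Eq. (13). ∎

### B.2 Proof of Proposition 4.8

The case $\delta'=0$ is trivial, and we may assume $\kappa>0$ by passing to a limit. Fix $w$, $r$, and a label $y$. Abbreviate $f(x)=f(w;x,y)$ and $F(x)=F_{\delta'}(w;x,y)$. The function $F$ is $L$-Lipschitz on $\mathbb R^d$. Let $\theta=\delta'/\mu$, $s=6\theta\kappa r$, and $h\sim\mathcal N(0,s^2I_d)$. Define
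$$Q(x)=\mathbb E_hF(x+h)-F(x)+\tfrac12\beta_xds^2.$$

*Step 1: $Q$ controls the spread of the attacks.* Fix $x$ in the support. Let $x_0$ be an optimal attack against $w$, and let $x_1$ be an optimal attack against some $w'$ with $\|w'-w\|\le r$. Put
$$D=\|x_1-x_0\|,\qquad\zeta_0=\nabla f(x_0),\qquad\zeta_1=\nabla f(x_1),\qquad\zeta_1'=\nabla_xf(w';x_1,y).$$
These gradients are nonzero, so optimality gives $x_0=x+\delta'\zeta_0/\|\zeta_0\|$ and $x_1=x+\delta'\zeta_1'/\|\zeta_1'\|$. Normalization is $1/\mu$-Lipschitz on vectors of norm at least $\mu$. Therefore
$$D\le\theta\|\zeta_1'-\zeta_0\|\le\theta\big(\|\zeta_1-\zeta_0\|+\kappa r\big).\tag{15}$$

The function $f(w';\cdot,y)-f$ is $\kappa r$-Lipschitz, and $f(w';x_1,y)\ge f(w';x_0,y)$. Hence $f(x_1)\ge F(x)-\kappa rD$, while $f(x_0)=F(x)$. For $j\in\{0,1\}$ we also have
$$F(x+h)\ge f(x_j+h)\ge f(x_j)+\langle\zeta_j,h\rangle-\tfrac{\beta_x}2\|h\|^2.$$
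Combining the cases $j=0$ and $j=1$ gives
$$F(x+h)-F(x)-\langle\zeta_0,h\rangle+\tfrac{\beta_x}2\|h\|^2+\kappa rD\ge\max\{0,\langle\zeta_1-\zeta_0,h\rangle\}.$$
Taking the expectation over $h$ yields
$$Q(x)+\kappa rD\ge\frac{s}{\sqrt{2\pi}}\|\zeta_1-\zeta_0\|\ge\frac s3\|\zeta_1-\zeta_0\|.$$
By Eq. (15) and the choice of $s$, we get $D\le\theta\kappa r+Q(x)/(2\kappa r)+D/2$. This holds for every admissible $x_1$, so
$$A_{\delta'}(w,r;x,y)\le4\theta\kappa r+\frac{2Q(x)}{\kappa r}.\tag{16}$$

*Step 2: the mean of $Q$.* For $\tau>0$, let $F^\tau$ be the convolution of $F$ with $\mathcal N(0,\tau I_d)$. It solves the heat equation and satisfies $\|\nabla F^\tau\|\le L$. Integration by parts gives
$$\frac{d}{d\tau}\int(F^\tau-F)\varrho=\frac12\int\operatorname{div}(\nabla F^\tau)\,\varrho=-\frac12\int\langle\nabla F^\tau,\nabla\varrho\rangle\le\frac{L\Lambda}2.$$
Since $F^\tau\to F$ uniformly as $\tau\to0$, integrating over $(0,s^2]$ gives
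$$\mathbb E_xQ(x)\le\tfrac12s^2(L\Lambda+\beta_xd)=18\theta^2\kappa^2r^2(L\Lambda+\beta_xd).$$
Averaging Eq. (16) over $x$ and $y$ proves Eq. (8). ∎

### B.3 Proof of Corollary 4.10

The chosen parameters satisfy $\eta\beta\le1/2$ and Eq. (7) with $\Gamma_t=\Gamma(\delta)$. They also give $\eta\le n^{-1/2}$, $\eta T=\sqrt n$, and $\eta\sqrt T\le1$. Hence both $r$ and $\mathcal E_{\rm std}$ are $\tilde{\mathcal O}(n^{-1/2})$.

Let $w^*$ minimize $\mathcal R$. For $t>T/2$ we have $\phi_t=\phi_T$, so $\phi_T(u_t)\le\phi_T(u_{t-1})$. For these $t$, Eq. (10) gives
$$\eta\big(\phi_T(u_t)-\phi_T(w^*)\big)\le\tfrac12\|u_{t-1}-w^*\|^2-\tfrac12\|u_t-w^*\|^2.$$
Summing yields $\phi_T(u_T)-\phi_T(w^*)\le(\operatorname{diam}\mathcal W)^2/\sqrt n$. On the events in Eqs. (13) and (14),
$$\mathcal R(w_T)\le Gr+C\,\mathcal E_{\rm std}+\frac{(\operatorname{diam}\mathcal W)^2}{\sqrt n}+\phi_T(w^*).$$
Finally, Hoeffding's inequality gives $\phi_T(w^*)\le\mathcal R(w^*)+M\sqrt{2\log(1/\alpha)/n}$ with probability at least $1-\alpha$. ∎

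## Appendix C: Proofs for Section 5

We first show how to realize a prescribed sequence of gradients by optimal attacks.

**Lemma C.1.** *Fix a curriculum as in Section 5.1. Let $a_0=0,a_1,\dots,a_T\in\mathbb R^m$, and put $\omega_t=-\eta\sum_{s<t}a_s$. Suppose that $\omega_T\ne0$, that $\|a_t-a_{t-1}\|<\Delta/2$ for $t\in[T]$, and that for all $s,t\in\{0,\dots,T\}$,*
$$\|a_t\|\le\tfrac12\delta_t,\qquad\|\omega_t\|\le\tfrac12,\qquad\langle a_t,\omega_t\rangle=0,\qquad\langle a_s,\omega_t\rangle\le|\delta_s-\delta_t|.\tag{17}$$
*Then there is a normalized instance on which, for every sample, the optimal attacks on training examples are unique throughout the run, the run has drift level $\Delta$, and $\mathrm{gap}(w_T)\ge\|\omega_T\|/5$.*

### C.1 Proof of Lemma C.1

*The instance.* The clean input is always $0$, and the label is uniform on $\{1,\dots,2n\}$. Let $\mathcal Q\subset\mathbb R^{2n}$ be the finite set of possible label frequency vectors of a sample of size $n$. Each $q\in\mathcal Q$ has coordinates summing to one.

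A parameter consists of a block $w^q\in\mathbb R^m$ for each $q\in\mathcal Q$ and a memory block $w^{\rm mem}\in\mathbb R^{2n}$. The set $\mathcal W$ is the unit ball, and $w_0=0$. An input is a pair $x=(\bar x,\sigma)$, where $\bar x$ lies in the parameter space and $\sigma\in\mathbb R$.

We choose $\tau>0$ sufficiently small, and then $\varepsilon>0$ sufficiently small in terms of $\tau$. Introduce an extra index $*$, with $a_*=\omega_T/(2\|\omega_T\|)$ and $\delta_*=1$. Define the tags
$$\pi_{q,s}=\eta\tau s\,q\quad(0\le s\le T),\qquad\pi_{q,*}=-\eta\tau q.$$
For $s\in\{0,\dots,T,*\}$, let $x_{q,s}$ be the input with $a_s$ in block $q$, with $\varepsilon\pi_{q,s}$ in the memory block, and with zero in all other blocks. Its last coordinate $\sigma\ge0$ is chosen so that $\|x_{q,s}\|=\delta_s$. This is possible for small $\varepsilon$, because $\|a_s\|\le\delta_s/2$ and $\delta_s>0$ for $s\ne0$. The points $x_{q,0}$ all coincide and have tag $0$, so we treat them as one point. All other tags are nonzero and pairwise distinct.

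Call $(q,s)$ *admissible for $y$* if $s\ne*$ or $q_y=0$. The loss is
$$f(w;x,y)=\langle w,\bar x\rangle-\tau w^{\rm mem}_y+\max_{(q,s)\text{ admissible for }y}\Big\{\delta_s-\tfrac\varepsilon2\|\pi_{q,s}\|^2-3\|x-x_{q,s}\|\Big\}.$$
It is affine in $w$. Its gradient in $w$ is $\bar x$ minus $\tau$ times the $y$-th memory basis vector. On $\|w\|,\|x\|\le1$, it is $4$-Lipschitz in $x$ and bounded by $10$ in absolute value. Distinct labels are at distance at least $1$, so the instance is normalized for $\tau\le1/2$.

*Values of attacks.* Define
$$V_{q,s}(w)=\langle w^q,a_s\rangle+\delta_s+\tfrac\varepsilon2\big(\|w^{\rm mem}\|^2-\|w^{\rm mem}-\pi_{q,s}\|^2\big).$$
This equals $\langle w,\bar x_{q,s}\rangle+\delta_s-\frac\varepsilon2\|\pi_{q,s}\|^2$. Since $\|w\|\le1$,
$$f(w;x,y)+\tau w_y^{\rm mem}\le\max_{(q,s)\text{ admissible for }y}\big\{V_{q,s}(w)-2\|x-x_{q,s}\|\big\}.\tag{18}$$
Moreover, for admissible $(q,s)$, the left side is at least $V_{q,s}(w)$ at $x=x_{q,s}$.

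*The trajectory.* Let $\hat q$ be the frequency vector of the sample. We prove by induction that
$$w_t^{\hat q}=\omega_t,\qquad w_t^q=0\ \ (q\ne\hat q),\qquad w_t^{\rm mem}=\pi_{\hat q,t}-\eta\varepsilon\sum_{s<t}\pi_{\hat q,s},\tag{19}$$
and that $x_{\hat q,t}$ is the unique optimal attack on every training example in iteration $t$. Eq. (19) holds at $t=0$. Suppose that it holds at $t$.

For a training label, the pair $(\hat q,*)$ is not admissible. By Eqs. (17) and (19), every admissible pair therefore satisfies $\langle w_t^q,a_s\rangle\le|\delta_s-\delta_t|$. If $\|x\|\le\delta_t$, then $\|x-x_{q,s}\|\ge\max\{0,\delta_s-\delta_t\}$. Consequently,
$$\langle w_t^q,a_s\rangle+\delta_s-2\|x-x_{q,s}\|\le\delta_t=\langle w_t^{\hat q},a_t\rangle+\delta_t.$$

For small $\varepsilon$, the tag $\pi_{\hat q,t}$ is strictly closer to $w_t^{\rm mem}$ than any other tag. One choice of $\varepsilon$ works for all the finitely many pairs $(\hat q,t)$. Thus every term in Eq. (18) that belongs to a point other than $x_{\hat q,t}$ is strictly below $V_{\hat q,t}(w_t)$. The remaining term is also strictly below this value unless $x=x_{\hat q,t}$. So $x_{\hat q,t}$ is the unique optimal attack, and its loss is $V_{\hat q,t}(w_t)-\tau(w_t^{\rm mem})_y$.

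The gradient $g_t$ then equals $a_t$ in block $\hat q$, equals $\varepsilon\pi_{\hat q,t}-\tau\hat q$ in the memory block, and vanishes elsewhere. For $t<T$, this gives Eq. (19) at $t+1$. The projection is inactive, because $\|\omega_{t+1}\|\le1/2$ and the memory block is small.

*The drift.* Coupling each example with itself gives $\Delta_t\le\|x_{\hat q,t}-x_{\hat q,t-1}\|$. As $\varepsilon\to0$, the last coordinate of $x_{\hat q,t}$ tends to $(\delta_t^2-\|a_t\|^2)^{1/2}$. On the convex cone $0\le a\le c/2$, the function $(c^2-a^2)^{1/2}$ has partial derivatives of size at most $2/\sqrt3$ in $c$ and $1/\sqrt3$ in $a$. The limiting distance is therefore at most
$$2\|a_t-a_{t-1}\|+2(\delta_t-\delta_{t-1})<\Delta+2(\delta_t-\delta_{t-1}).$$
Hence the run has drift level $\Delta$ for small $\varepsilon$.

*The gap.* Let $o(1)$ denote terms that vanish as $\tau,\varepsilon\to0$, uniformly over samples. At $w_T$, every training label has adversarial loss $1+o(1)$. For a label absent from the sample, the pair $(\hat q,*)$ is admissible, so its adversarial loss is at least $1+\|\omega_T\|/2-o(1)$. At least half of the labels are absent. Thus $\mathrm{gap}(w_T)\ge\|\omega_T\|/4-o(1)$, which is at least $\|\omega_T\|/5$ for small $\tau$ and $\varepsilon$. ∎

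### C.2 Proof of Theorem 5.1

Let $t_0=\lfloor T/2\rfloor$, and set $a_t=0$ for $t\le t_0$. We have $\delta_t\ge1/2$ for $t>t_0$, and $T/4\le T-t_0-1\le T/2$.

*(a) Orthogonal steps.* Let $b=\min\{\Delta/4,\,1/(2\eta\sqrt T)\}$. For $t>t_0$, take the vectors $a_t$ to be pairwise orthogonal with norm $b$. Then
$$\|a_t-a_{t-1}\|\le\sqrt2\,b<\Delta/2,\qquad\|a_t\|\le1/4,\qquad\|\omega_t\|\le\eta b\sqrt T\le1/2.$$
Also $\langle a_s,\omega_t\rangle\le0$, with equality for $s\ge t$. Lemma C.1 applies, and $\|\omega_T\|=\eta b\sqrt{T-t_0-1}\ge\eta b\sqrt T/2$. The gap is therefore at least $\min\{\eta\sqrt T\Delta/40,\,1/20\}$.

*(b) A spiral.* Let $b=\min\{\Delta/6,\,1/(4T\sqrt\eta)\}$, and identify $\mathbb R^2$ with $\mathbb C$. Define
$$\zeta_1=1,\qquad\zeta_{j+1}=\zeta_j\,\frac{(j-1)+\mathrm i\sqrt{2j-1}}j,\qquad a_{t_0+j}=-\mathrm i\,b\sqrt{2j-1}\,\zeta_j\qquad(j\ge1).$$
Each $\zeta_j$ has modulus one, because $(j-1)^2+2j-1=j^2$. Induction gives $\omega_{t_0+j}=\eta b(j-1)\zeta_j$. In particular, $\langle a_t,\omega_t\rangle=0$ and $\|\omega_t\|\le\eta bT/2\le1/8$ for all $t\le T$.

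Since $2j-1\le T$ for $j\le T-t_0$, and since $\eta T\ge1$, we have $\|a_t\|\le b\sqrt T\le1/4$. The first nonzero increment of $(a_t)$ has norm $b$. The later increments satisfy
$$\|a_{t_0+j+1}-a_{t_0+j}\|^2=b^2\Big(4j-2\sqrt{4j^2-1}\,\frac{j-1}j\Big)\le b^2\Big(4j-\frac{2(2j-1)(j-1)}j\Big)\le6b^2.$$
Thus every increment has norm at most $\sqrt6\,b<\Delta/2$. Finally,
$$\langle a_s,\omega_t\rangle=\langle a_s-a_t,\omega_t\rangle\le3b|s-t|\cdot\frac{\eta bT}2\le\frac{|s-t|}T=|\delta_s-\delta_t|.$$
Lemma C.1 applies, and $\|\omega_T\|=\eta b(T-t_0-1)\ge\eta bT/4$. The gap is therefore at least $\min\{\eta T\Delta/120,\,\sqrt\eta/80\}$. ∎
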